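# The Exact Cost of Tracking Time-varying Half-spaces in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest mistake rate, including its constant, at which a drifting half-space can be tracked when the dimension $n$ is large and the instances are uniform. If the concept moves by at most $\gamma$ per example, the minimax rate over concept sequences is asymptotic to $(8An\gamma/3\pi)^{1/2}$, where $A\approx0.442$ is an explicit constant. An adversary that reacts to the examples can force strictly more mistakes. If the concept performs a random walk, the best rate is asymptotic to $(27An\gamma^2/32)^{1/3}$, and the best incremental tracker is worse by the factor $(32/27)^{1/3}\approx1.058$.

## 1 INTRODUCTION

This paper asks how many mistakes are unavoidable when a half-space drifts, and how many more are made by a tracker that remembers only its hypothesis. The difference turns out to be a constant factor, so we need the exact rate of the best tracker of any kind.

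Kuh, Petsche and Rivest (1992) distinguished memory-based from incremental trackers and analyzed the latter in the plane. Against a greedy adversary, they placed the best conservative mistake rate between about $\sqrt{2\gamma/\pi}$ and $\sqrt{\pi\gamma/2}$. Against a benign adversary, they found the order $\gamma^{2/3}$ and left the constant open.

In dimension $n$, Long (1999), improving on Helmbold and Long (1994), obtained $O(\sqrt{n\gamma})$. Hanneke *et al.* (2015) nearly matched this efficiently for uniform instances, and Ma *et al.* (2026) treat noisy labels. These results do not determine constants. Kinouchi and Caticha (1993) and Vicente *et al.* (1998) computed constants by statistical mechanics, but optimized only over on-line rules. For a fixed concept, such rules have twice the error of the Bayes rule, which is about $An/t$ after $t$ examples (Opper and Haussler, 1991; Barbier *et al.*, 2019).

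We obtain the following asymptotic rates.

| Adversary | Tracker | Best mistake rate | Theorem |
|---|---|---|---|
| oblivious | memory-based | $0.612\,(n\gamma)^{1/2}$ | 1 |
| adaptive | memory-based | at least $0.664\,(n\gamma)^{1/2}$ | 2 |
| benign | memory-based | $0.720\,(n\gamma^2)^{1/3}$ | 3 |
| benign | incremental | $0.762\,(n\gamma^2)^{1/3}$ | 4 |

To our knowledge the first three rows are new. The value in the last row is due to Kinouchi and Caticha. We prove it so that the comparison with the third row is rigorous.

## 2 DEFINITIONS

A concept is a unit vector $w\in\mathbb R^{n+1}$. Instances are independent and uniform on the unit sphere, and the label $a=\pm1$ is the sign of the inner product with $w$. Two concepts disagree with probability $d(w,w')=\angle(w,w')/\pi$.

In iteration $t$ the adversary picks $w_t$ with $d(w_t,w_{t-1})\le\gamma$. A fresh instance is then drawn, the tracker predicts its label, and the label is revealed. The *mistake rate* is
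$$\mu=\limsup_{t\to\infty}\frac1t\sum_{i\le t}\Pr[\text{mistake in iteration } i].$$

An *oblivious* adversary fixes the whole sequence in advance. An *adaptive* adversary may look at past instances. The *benign* adversary rotates $w$ by $\pi\gamma$ in a fresh uniformly random direction in every iteration.

A *memory-based* tracker is any randomized rule that uses the past examples. An *incremental* tracker predicts with a unit vector, and updates it by a fixed function of that vector and the latest example. We require this function to commute with orthogonal maps, which prevents the history from being stored in the digits of the hypothesis. Trackers know $n$ and $\gamma$ and need not be conservative.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $h$ be the binary entropy in nats. Put
$$\kappa=\varphi(0)\int_{\mathbb R}h(\Phi)=\varphi(0)\int_{\mathbb R}\frac{\varphi^2}{\Phi(1-\Phi)}\approx0.721,\qquad A=\frac1{\pi\kappa}\approx0.442 .$$
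The integrals agree because $f=h(\Phi)$ satisfies $f''+uf'=-\varphi^2/(\Phi(1-\Phi))$.

We use local coordinates at a small scale $\sigma$, chosen later. A randomized tracker can give the instances random lengths, so we take them to be standard Gaussian. Fix a unit vector, the *pole*, as the first axis. Write an instance as $(g,x)\in\mathbb R\times\mathbb R^n$, and set $b=g/\sigma$, which has density $\sigma\varphi(\sigma b)$. A point $y\in\mathbb R^n$ stands for the concept in direction $(1,\sigma y)$, which gives the label $\operatorname{sign}(b+x\cdot y)$. Then
$$d(y,y')\le\sigma\|y-y'\|/\pi, \tag{1}$$
with asymptotic equality on bounded sets as $\sigma\to0$.

One iteration counts as $\tau=\sigma/n$ units of time. An *epoch* of length $T=K\delta$ consists of $K$ *blocks* of $m=\lceil\delta/\tau\rceil$ iterations. The symbol $o(1)$ refers to $n\to\infty$ and $\sigma\to0$, at arbitrary relative speeds, with the other parameters fixed. Afterwards we let $\delta\to0$, and then $T\to\infty$.

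## 3 ANALYSIS

In this section we find the best number of mistakes in one epoch. Here and in Section 4, each numbered statement is proved by the text that precedes it.

### 3.1 MISTAKES AND ENTROPY

Haussler *et al.* (1994) bounded Bayes mistakes in terms of the entropy of the labels. We show that in our setting the two are asymptotically proportional.

Call a distribution *$\Lambda$-tame* if it is obtained by conditioning a Gaussian with covariance $I/n$ on a convex set and then applying a $\sqrt\Lambda$-Lipschitz affine map. By Brascamp and Lieb (1976), such a distribution $P$ satisfies $\operatorname{Var}f\le(\Lambda/n)\mathbb E\|\nabla f\|^2$ for smooth $f$. In particular its covariance is at most $(\Lambda/n)I$.

Exponential tilts of $P$ are also $\Lambda$-tame. Hence, if $\hat z$ is the mean of $P$, then $\log\mathbb Ee^{u\cdot(z-\hat z)}\le\Lambda\|u\|^2/2n$. The variational formula for relative entropy now gives, for every distribution $Q$,
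$$\|\operatorname{mean}(Q)-\hat z\|^2\le(2\Lambda/n)\,\mathrm{KL}(Q\|P). \tag{2}$$
For $P$ on $\mathbb R^n$, define the *radius* $r$ by $r^2=\mathbb E\|z-\hat z\|^2$. If $z,z'$ are independent samples, then
$$r^2\le\Lambda,\qquad \operatorname{Var}\|z-\hat z\|^2\le4\Lambda^2/n,\qquad \mathbb E\big((z-\hat z)\cdot(z'-\hat z)\big)^2\le\Lambda^2/n. \tag{3}$$

Suppose that a random concept $z$ has $\mathbb E\|z\|^2\le\Lambda$, and that its posterior given some data is always $\Lambda$-tame, with mean $\hat z$ and radius $r$. For a fresh instance put $u=b+x\cdot\hat z$. Its label is positive with posterior probability $p(x,u)=P[x\cdot(z-\hat z)>-u]$. Given the data, the entropy of the label and the least probability of a mistake are
$$\sigma\int\mathbb E_x\big[\varphi(\sigma(u-x\cdot\hat z))\,f(p(x,u))\big]\,du, \tag{4}$$
with $f=h$ and $f(p)=\min(p,1-p)$ respectively.

By Chebyshev's inequality and concavity, $\mathbb E_xf(p)\le f(\min(1/2,r^2/u^2))$, whose integral is $O(r)$. So data with small $r$ contribute arbitrarily little to the average of the integral in (4). The same holds for data with large $\|\hat z\|$, since $\mathbb E\|\hat z\|^2\le\Lambda$.

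For the remaining data, (3) shows that the Gram matrix of $z-\hat z$ and $z'-\hat z$ is $r^2I+o(1)$ in probability. Therefore $\mathbb E_xp=\Phi(u/r)+o(1)$ and $\mathbb E_xp^2=\Phi(u/r)^2+o(1)$, so $p-\Phi(u/r)\to0$ in probability. This is the argument of Diaconis and Freedman (1984). By dominated convergence, the integral in (4) is $\varphi(0)\,r\int f(\Phi)+o(1)$, even if it is restricted to $|b|\le\log n$. Using $\int\Phi(-|u|)\,du=2\varphi(0)$ and (1), we have

**Lemma 1.** *Uniformly for fixed $\Lambda$, the fresh label has conditional entropy $\sigma(\kappa\,\mathbb Er+o(1))$, whether or not it is erased when $|b|>\log n$. The least probability of a mistake is $\sigma(\mathbb Er/\pi+o(1))$, and the hypothesis $\hat z$ achieves this value.*

Suppose the lemma applies throughout an epoch, and let $H$ be the entropy of all the labels given the instances. By the chain rule,
$$\text{least expected number of mistakes}=AH+o(n). \tag{5}$$

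### 3.2 GAUSSIAN DRIFT

Fix a positive semidefinite $K\times K$ matrix $\Sigma$. Let $\Gamma$ be an $n\times K$ matrix of independent $N(0,1/n)$ entries. Under *Gaussian drift*, the concept in block $k$ is the column $z_k$ of $\Gamma\Sigma^{1/2}$. We compute $H$ by trading examples for Gaussian observations, a form of the adaptive interpolation of Barbier and Macris (2019).

Replace every example with $|b|>\log n$ by a blank. By Chebyshev's inequality, the erased labels have total entropy at most $O(n)\int_{\log n}^\infty h(O(b^{-2}))\,db=o(n)$.

In a *state* of the interpolation, the data are a specified subset of the examples, some of them blank, together with
$$Z_k=\sqrt{J_k}\,z_k+\xi_k\qquad(1\le k\le K).$$
The $\xi_k$ are independent $N(0,I/n)$ vectors, and the precisions $J_k\ge0$ are bounded. The posterior of $(z_1,\dots,z_K)$ is $\Lambda$-tame with $\Lambda=\|\Sigma\|$. Let $\hat z_k$ and $r_k$ be the posterior mean and radius of $z_k$.

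#### 3.2.1 Concentration of the radius

An *outcome* consists of $\Gamma$, $\xi$ and the list of instances and blanks. Define the distance between two outcomes as $\|\Gamma-\Gamma'\|_F+\|\xi-\xi'\|_F$, plus $1/n$ times the number of positions where the lists differ.

The expected number of unerased instances is $O(n\log n)$. So by the Efron–Stein and Gaussian Poincaré inequalities, every 1-Lipschitz function has variance $O((\log n)/n)$. Apply this to the distance from any set of probability at least $1/3$. It follows that, with probability $1-o(1)$, the outcome is within $n^{-1/3}$ of that set.

Call an outcome *typical* if the following hold.

1. There are at most $n\log^2n$ unerased instances, and the matrix of their $x$-parts has operator norm at most $3\sqrt n\log n$.
2. At most $n^{0.9}$ of them have $|b+x\cdot z_k|\le n^{-0.2}$, where $k$ is the block of the instance.
3. For every set $S$ of at most $3n^{0.9}$ of them, the labels observed on $S$ have conditional probability at least $\exp(-n^{0.95})$ given the rest of the data.

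An outcome is typical with probability $1-o(1)$. The first two conditions follow from Markov's inequality and the standard bound on the norm of a Gaussian matrix. Given the instances, the third fails for a fixed $S$ with probability at most $2^{|S|}\exp(-n^{0.95})$, and there are only $\exp(O(n^{0.9}\log n))$ sets.

Consider two typical outcomes within distance $n^{-1/3}$. By condition 1, only $O(n^{11/15}\log^2n)$ shared instances have $|x\cdot(z_k-z_k')|>n^{-0.2}$. By condition 2, the two lists of labeled examples therefore agree outside at most $3n^{0.9}$ positions.

Forgetting the labels in those positions moves each posterior mean by at most $(2\Lambda n^{-0.05})^{1/2}$, by condition 3 and (2). The two resulting posteriors differ only by the tilt $\exp(n\sum_k\sqrt{J_k}(Z_k-Z_k')\cdot z_k)$. By the covariance bound, their means differ by $O(n^{-1/3})$. Thus $\|z_k-\hat z_k\|$ differs by $o(1)$ between the two outcomes.

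Now take the set of typical outcomes on which $\|z_k-\hat z_k\|$ is at most its median, and the set on which it is at least its median. With probability $1-o(1)$ the outcome is typical and within $n^{-1/3}$ of both. So $\|z_k-\hat z_k\|$ concentrates at its median, and by (3) so does the bounded variable $r_k$. Uniformly over states,
$$\mathbb Er_k=(\mathbb Er_k^2)^{1/2}+o(1). \tag{6}$$

#### 3.2.2 Trading examples for precision

Let $n\mathcal I$ be the mutual information between the concepts and the data, and write $\rho=(\mathbb Er_k^2)^{1/2}$. By Lemma 1 and (6), one more example from block $k$ raises $\mathcal I$ by $\tau\kappa\rho+o(\tau)$.

For Gaussian observations we have $\partial\mathcal I/\partial J_k=\rho^2/2$ (Guo *et al.*, 2005). Raising $J_k$ by $\Delta$ amounts to making one further independent observation. It lowers $\rho^2$ by the mean squared change in $\hat z_k$, which is at most $\Lambda^2\Delta$ by (2). So it raises $\mathcal I$ by $\Delta\rho^2/2+O(\Delta^2)$.

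Start with all the examples and $J=0$, where $\mathcal I=H/n+o(1)$. Remove the examples one at a time. On removing one from block $k$, raise $J_k$ by some $\Delta=O(\tau)$. This exchange lowers $\mathcal I$ by
$$\tau\kappa\rho-\Delta\rho^2/2+o(\tau), \tag{7}$$
where $\rho$ is evaluated just after the removal. At the end, $\mathcal I=\frac12\log\det(I+\Sigma J)$ with $J=\operatorname{diag}(J_k)$.

For a lower bound on $H$, fix $\eta>0$ and take $\Delta=\tau\kappa/(\rho+\eta)$. Then (7) is at least $\tau^2\kappa^2/(2\Delta)-\tau\kappa\eta/2-o(\tau)$. By Cauchy–Schwarz, the sum of $1/\Delta$ over block $k$ is at least $m^2/J_k$.

For an upper bound, fix any positive final values $J_k$ and take $\Delta=J_k/m$. Whatever $\rho$ is, (7) is at most $\tau^2\kappa^2/(2\Delta)+o(\tau)$.

Since $m\tau\to\delta$ and $\eta$ is arbitrary, the two bounds give

**Lemma 2.** *Under Gaussian drift, $H=n\Psi(\Sigma)+o(n)$, where*
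$$\Psi(\Sigma)=\inf_{J_1,\dots,J_K>0}\ \frac12\Big[\log\det(I+\Sigma J)+\sum_k\frac{\kappa^2\delta^2}{J_k}\Big].$$

We need some properties of $\Psi$. It is monotone in the semidefinite order, and it does not increase on passing to a principal submatrix. It is also uniformly continuous. Indeed, capping each $J_k$ at $M$ adds at most $K\kappa^2\delta^2/M$ to the bracket, and then adding $\eta I$ to $\Sigma$ adds at most $KM\eta$.

Finally, taking all $J_k=\delta j$ gives
$$\Psi(\Sigma)\le\inf_{j>0}\tfrac12\big[\log\det(I+\delta j\Sigma)+T\kappa^2/j\big]. \tag{8}$$
*Equality holds in (8) when $\Sigma$ is circulant.* The determinant is a polynomial in the $J_k$ whose coefficients are principal minors of $\Sigma$, hence nonnegative. So the bracket in Lemma 2 is convex in $(\log J_k)_k$, and averaging this vector over cyclic shifts cannot increase it.

### 3.3 ARBITRARY PATHS

We next show that nearby concept sequences are about equally hard to track. Put $\epsilon=5\sqrt\delta\le1/4$. Let $y_t$ and $y'_t$ be random sequences on an epoch, with $(y_t,y_t')$ independent of instance $t$. Assume that
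$$\mathbb E\|y_t\|^2\le4T^2,\qquad \mathbb E\|y_t'\|^2\le4T^2,\qquad \mathbb E\|y_t-y_t'\|^2\le\epsilon^2 .$$

Take a list of trackers whose length does not depend on $n$ or $\sigma$, and fix their random bits. In the spirit of Ben-David *et al.* (2009), form one expert for each listed tracker and each set $S$ of iterations. The expert runs that tracker with the labels on $S$ reversed. The prior picks the tracker uniformly, and puts each $t$ in $S$ independently with probability $q_t=\epsilon e^{-|b_t|}$.

The *master* follows a random expert, with probability proportional to its prior times $(1-\sqrt\epsilon)^{\text{its past mistakes}}$. It needs no future instances, because a prediction depends only on the past part of $S$. By the weighted majority bound (Littlestone and Warmuth, 1994), if an expert with prior $p$ makes $M$ mistakes, the master makes at most $(1+\sqrt\epsilon)M+\epsilon^{-1/2}\log(1/p)$ in expectation.

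Run the master on the labels of $y$, and let $S$ be the set where they differ from those of $y'$. On $S$, the number $-b_t$ lies between $x_t\cdot y_t$ and $x_t\cdot y_t'$. Since the density of $b_t$ is at most $\sigma$,
$$\mathbb E|S|+\mathbb E\sum_tq_t=O(nT\epsilon),\qquad \mathbb E\sum_{t\in S}|b_t|=O(nT^2\epsilon).$$
The experts with this $S$ see exactly the labels of $y'$. So if some listed tracker makes $M'$ expected mistakes on $y'$, the master makes at most
$$(1+\sqrt\epsilon)M'+O\big(nT^2\sqrt\epsilon\log(1/\epsilon)\big)+o(n) \tag{9}$$
on $y$, with an absolute constant in the middle term.

Call a deterministic path *regular* if $\|y_t\|\le2T$ throughout and each block has diameter at most $3\sqrt\delta$. Let $G$ be the Gram matrix of the last points of its blocks. Choose a finite set of positive semidefinite matrices, with diagonal at most $4T^2$, such that every such $G$ has a member $\Sigma$ with
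$$\|G^{1/2}-\Sigma^{1/2}\|_F\le\sqrt\delta,\qquad|\Psi(G)-\Psi(\Sigma)|\le\delta .$$

Apply a uniformly random orthogonal map of $\mathbb R^n$ to the path. The last points of the blocks become the columns of $UG^{1/2}$, where $U$ is a uniformly random orthonormal frame. We may take $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, so that $\mathbb E\|U-\Gamma\|_F^2\to0$. Then (9) applies, in both directions, to the rotated path and the Gaussian drift $\Gamma\Sigma^{1/2}$.

For a lower bound, (9) turns any tracker for the rotated path into a tracker for Gaussian drift. By (5) and Lemma 2, the latter makes at least $nA\Psi(\Sigma)-o(n)$ expected mistakes.

For an upper bound, let MIX be the master for the following list:

- the posterior-mean tracker for each $\Sigma$ in the finite set, which predicts with the pole if its data are inconsistent;
- the tracker that always predicts with the pole.

MIX commutes with orthogonal maps of $\mathbb R^n$, so it does equally well on the path and on its rotations. Since (8) gives $\Psi\le2\kappa T^2$, the factor $1+\sqrt\epsilon$ in (9) causes only a small additive error. We obtain

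**Lemma 3.** *There is $\beta(T,\delta)$, tending to $0$ with $\delta$, such that the following hold for large $n$, small $\sigma$ and every regular path. On a random rotation of the path, every tracker makes at least $n(A\Psi(G)-\beta)$ expected mistakes. On the path itself, MIX makes at most $n(A\Psi(G)+\beta)$.*

An epoch has about $nT/\sigma$ iterations, so these counts correspond to the rate $A\sigma\Psi(G)/T$.

To run MIX epoch after epoch we must choose poles. Fix a maximal set of unit vectors at mutual angles at least $\sigma$. As the next pole, take a member with the fewest disagreements on the last $\lceil1/\tau\rceil$ examples.

Suppose the concept sequence is independent of the instances, and condition on it. Let $B\sigma$ be the mean angle between the concepts in that window and the latest one, $w$. The member nearest to $w$ has at most $2n(1+B)/\pi$ expected disagreements. A member at angle $u\sigma$ has at least $n(u-B)/\pi$, and at most $(2u+1)^n$ members lie within that angle. Chernoff bounds, summed over shells, give absolute constants $c,C$ such that
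$$\Pr[\angle(\text{pole},w)>u\sigma]\le e^{-cnu}\qquad\text{for }u\ge C(1+B). \tag{10}$$

On any sequence, MIX makes at most twice as many expected mistakes as the pole, plus $O(1)$. In both applications below, (10) gives $\mathbb E\angle(\text{pole},w_t)^2=O(\sigma^2)$ throughout the epoch. By Cauchy–Schwarz, a set of poles and paths of probability $o(1)$ then contributes $o(n)$ mistakes, and we ignore such sets.

## 4 MISTAKE RATES

### 4.1 MEMORY-BASED TRACKERS

Let $L$ be the Laplacian of the path graph on $K$ vertices. The eigenvalues of $L/\delta^2$ are $\omega_l^2$, where
$$\omega_l=(2/\delta)\sin(\pi l/2K),\qquad 0\le l<K .$$
We have $\omega_l\ge2l/T$, and $\omega_l\to\pi l/T$ as $\delta\to0$.

Below we pass limits through infima over $j$. This is valid because the functions are convex in $\log j$ and their limits tend to infinity at both ends.

#### 4.1.1 Oblivious adversary

Take $\sigma=\sqrt{\pi n\gamma}$. By (1), steps of length $\tau$ are allowed, so the speed limit is $1$. Put $\Omega=\sqrt{3\pi\kappa/2}$.

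For the lower bound we use a water-filling spectrum, as in Pinsker (1980):
$$W(\nu)=\frac{\Omega^2/\nu^2-1}{\kappa\Omega}.$$
Let $\nu$ range over the multiples of $2\pi/T$ in $(0,\Omega)$. With orthonormal vectors $e_\nu,e_\nu'$, define the loop
$$Y(u)=\sum_\nu\sqrt{2W(\nu)/T}\,\big(e_\nu\cos\nu u+e_\nu'\sin\nu u\big).$$
Its norm is $O(\sqrt T)$, and its squared speed is
$$\frac2T\sum_\nu\nu^2W(\nu)\le\frac1\pi\int_0^\Omega\frac{\Omega^2-\nu^2}{\kappa\Omega}\,d\nu=1 .$$
So $y_t=Y(t\delta/m)$ is an allowed path, and it is regular for large $T$.

Its Gram matrix $G$ is circulant. For small $\delta$, the nonzero eigenvalues of $\delta G$ are the numbers $W(\nu)$, each taken twice. By the equality case of (8), as $T\to\infty$,
$$\frac{\Psi(G)}T\to\inf_j\Big[\frac1{2\pi}\int_0^\Omega\log(1+jW(\nu))\,d\nu+\frac{\kappa^2}{2j}\Big].$$
At $j=\kappa\Omega$, the derivative in $\log j$ is $\Omega/(3\pi)-\kappa/(2\Omega)=0$. So the infimum is $\Omega/\pi+\kappa/(2\Omega)=4\Omega/(3\pi)$.

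The adversary takes its current concept as the pole and picks a random rotation of the loop. It walks to the start of the loop in time $O(\sqrt T)$, goes around once, and repeats. Lemma 3 applies to each loop, conditionally on the past. So every tracker has rate at least $A\sigma\cdot4\Omega/(3\pi)$, up to an arbitrarily small relative error. By Fatou's lemma, some fixed realization of the sequence forces this rate.

For the upper bound, consider any allowed sequence. Here $B\le1$ in (10). So for large $T$, with probability $1-o(1)$, the path in an epoch is regular and satisfies $\operatorname{tr}(LG)\le K\delta^2$.

Let $W_l$ be the diagonal entries of $\delta G$ in the eigenbasis of $L$. Then $\sum_l\omega_l^2W_l\le T$ and $W_0\le4T^3$. Define $\psi(u)=u^2-1-2\log u$ for $0<u<1$, and $\psi(u)=0$ for $u\ge1$. Then $\int_0^\infty\psi=4/3$, and
$$\log(1+v)\le u^2v+\psi(u)\qquad(v\ge0).$$
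Apply Hadamard's inequality to the determinant in (8), and use this bound with $u=\omega_l/\Omega$ and $v=jW_l$. We get
$$\frac{\Psi(G)}T\le\frac{\log(1+4jT^3)}{2T}+\frac j{2\Omega^2}+\frac1{2T}\sum_{l\ge1}\psi(\omega_l/\Omega)+\frac{\kappa^2}{2j}.$$
For $j=\kappa\Omega$, the right side tends to $\kappa/\Omega+2\Omega/(3\pi)=4\Omega/(3\pi)$. By Lemma 3, MIX matches the lower bound. Substituting for $\sigma$ and $\Omega$ gives

**Theorem 1.** *If $n\to\infty$ and $n\gamma\to0$, then*
$$\inf_{\text{trackers}}\ \sup_{\text{sequences}}\ \mu=(1+o(1))\sqrt{\frac{8A}{3\pi}\,n\gamma}.$$

#### 4.1.2 Adaptive adversary

The greedy adversary of Kuh *et al.* runs away from the tracker's hypothesis. We use an adversary that runs away from the Bayes estimate, much as the feedback code of Schalkwijk and Kailath (1966) amplifies the receiver's error.

Keep $\sigma=\sqrt{\pi n\gamma}$ and fix $0<\eta<1$. In each epoch the adversary takes its current concept as the pole and simulates auxiliary concepts, beginning with $z_1\sim N(0,I/n)$. It privately labels block $k$ by $z_k$. Let $\hat z_k$ and $r_k$ be the posterior mean and radius of $z_k$, given these private examples through the end of block $k$. It then sets
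$$z_{k+1}=z_k+\delta\,\frac{z_k-\hat z_k}{r_k+\eta}.$$

Each step has mean square at most $\delta^2$, so $\mathbb E\|z_k\|^2\le(1+T)^2$. Given the private examples, $z_k$ is a known dilation and translation of $z_1$. All posteriors are therefore $e^{2T/\eta}$-tame, and (5) applies to the private labels. We bound their entropy $H$ in two ways, writing $\bar r$ for the average of the $\mathbb Er_k$.

First, the expected radius cannot increase within a block. So Lemma 1 gives $H/(nT)\ge\kappa\bar r-o(1)$.

Second, the conditional differential entropy of $z_{K+1}$ exceeds the differential entropy of $z_1$ by
$$n\sum_k\mathbb E\log\Big(1+\frac\delta{r_k+\eta}\Big)-H .$$
This is at most $n\log(1+T)$, since a Gaussian maximizes entropy for a given second moment. By $\log(1+v)\ge v/(1+v)$ and Jensen's inequality,
$$\frac H{nT}\ge\frac1{\bar r+\eta+\delta}-\frac{\log(1+T)}T .$$
Whatever $\bar r$ is, one of the two bounds is at least $\sqrt\kappa$, up to an error that vanishes with $\eta$, $\delta$ and $1/T$.

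The real concept walks to $z_1$ before the epoch if $\|z_1\|\le2$, and otherwise waits at the pole. During block $k$ it moves toward $z_k$ at unit speed, stopping on arrival. By (3), the auxiliary concepts have bounded fourth moments, and with probability $1-o(1)$ all their steps are at most $\delta$. Hence $\mathbb E\|y_t-z_k\|^2\le\delta^2+o(1)$ in block $k$.

By (9), the lower bound for the private labels carries over to the real ones. The resulting rate is $A\sigma\sqrt\kappa$, which gives

**Theorem 2.** *If $n\to\infty$ and $n\gamma\to0$, an adaptive adversary can force $\mu\ge(1-o(1))\sqrt{An\gamma}$ on every tracker. This exceeds the rate in Theorem 1 by the factor $\sqrt{3\pi/8}>1$.*

#### 4.1.3 Benign adversary

Take $\sigma=(\pi^2n\gamma^2)^{1/3}$, so that $\pi^2\gamma^2=\tau\sigma^2$. We first find the shape of the path.

Let $v$ be a unit vector determined by iteration $s$, and put $D_t=\|w_t-v\|^2$. The increment of $D_t$ has conditional mean $(1-\cos\pi\gamma)(2-D_t)$ and conditional variance at most $4\tau\sigma^2D_t/n$. Hence $\mathbb ED_t\le D_s+(t-s)\tau\sigma^2$. If $D_s=O(\sigma^2)$, Doob's inequality gives
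$$D_t=D_s+(t-s)\tau\sigma^2+o(\sigma^2)$$
throughout an epoch, with probability $1-o(1)$.

In particular, in (10) we have $\mathbb EB^2=O(1)$, and $B\le3$ with probability $1-o(1)$. Now take $v$ to be the pole, and then the last concept of each block. For large $T$, with probability $1-o(1)$, the path is regular and
$$G=\Sigma+o(1),\qquad\Sigma_{kl}=\rho^2+\delta\min(k,l).$$
Here $\rho\sigma$ is the initial distance from the pole, and $\rho$ is at most an absolute constant.

For the lower bound, reveal the concept at the start of each epoch and use it as the pole, so that $\rho=0$. The law of the path is rotation invariant, so Lemma 3 applies conditionally on its shape.

We compare $\Sigma$ with a circulant matrix. Fix $\eta>0$ and delete the first $\lceil2/(\eta\delta)\rceil$ blocks, leaving $K'$ blocks of total length $T'$. The inverse of the remaining matrix has quadratic form at most $u^\top Lu/\delta+\eta u_1^2/2$, where $L$ now has $K'$ vertices. Averaging $u_1^2\le2u_k^2+2(k-1)u^\top Lu$ over $k\le\lceil1/\delta\rceil$ gives
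$$u_1^2\le2\delta\|u\|^2+2u^\top Lu/\delta .$$
The inverse is therefore at most $(1+\eta)L_\circ/\delta+\eta\delta I$, where $L_\circ$ is the Laplacian of the cycle. By monotonicity and the equality case of (8),
$$\Psi(\Sigma)\ge\inf_j\Big[\sum_{1\le l<K'/2}\log\Big(1+\frac j{(1+\eta)(2\pi l/T')^2+\eta}\Big)+\frac{T'\kappa^2}{2j}\Big].$$
Divide by $T$, and let $\delta\to0$, $T\to\infty$ and $\eta\to0$. Since $\int_0^\infty\log(1+j/\nu^2)\,d\nu=\pi\sqrt j$, the limit is
$$\inf_j\Big[\frac{\sqrt j}2+\frac{\kappa^2}{2j}\Big]=\frac34(2\kappa^2)^{1/3}. \tag{11}$$

For the upper bound we use MIX. Since $\Sigma^{-1}\succeq L/\delta$, the eigenvalues of $\delta\Sigma$ after the largest are at most $\omega_1^{-2},\omega_2^{-2},\dots$. So for fixed $j$, (8) gives
$$\Psi(\Sigma)\le O(\log T)+\frac12\sum_{l\ge1}\log(1+j/\omega_l^2)+\frac{T\kappa^2}{2j}.$$
Dividing by $T$ and choosing the best $j$ again gives (11) in the limit. Multiplying (11) by $A\sigma$, we have

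**Theorem 3.** *If $n\to\infty$ and $n\gamma^2\to0$, the best mistake rate of any tracker against the benign adversary is*
$$(1+o(1))\Big(\frac{27}{32}\,An\gamma^2\Big)^{1/3}.$$

### 4.2 INCREMENTAL TRACKERS

We keep the benign adversary and the scale $\sigma=(\pi^2n\gamma^2)^{1/3}$, and put $\theta_*=\sigma\kappa^{-1/3}$. In this section we also assume $\gamma\ge1/n$, so that $\sigma\ge n^{-1/3}$.

Use the current hypothesis as the pole, and write the concept as $(\cos\theta,v\sin\theta)$ with $\|v\|=1$. Set $\alpha=\sqrt n\,g/\|x\|$ and $\chi=\sqrt n\,v\cdot x/\|x\|$. These are independent, and the label is $a=\operatorname{sign}(\alpha\cos\theta+\chi\sin\theta)$. The density of $\alpha$ tends uniformly to $\varphi$. The variable $\chi$ is symmetric and asymptotically standard normal, with $\mathbb E\chi^2=1$ and $\mathbb E\chi^4\le3$.

Because the update commutes with orthogonal maps, the new hypothesis is $(\cos s,(x/\|x\|)\sin s)$ for some function $s=s(\alpha,a)$. The new angle satisfies
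$$\cos\theta'=\cos s\cos\theta+n^{-1/2}\chi\sin s\sin\theta. \tag{12}$$
The adversary's move has the same form, with $s=\pi\gamma$ and a fresh $\chi$. Expectations over one iteration are conditional on $\theta$.

#### 4.2.1 Lower bound

Given $\alpha$, the label reveals whether $\chi$ exceeds $u=-\alpha\cot\theta$. The mean square of $\mathbb E[\chi\mid\alpha,a]$ given $\alpha$ is therefore
$$\frac{\mathbb E[\chi;\chi>u]^2}{\Pr[\chi>u]\Pr[\chi\le u]}\le2\,\mathbb E[\chi^2;\chi>|u|]\le\min(1,3/u^2).$$
Write $D=\sin^2\theta$. For $D=O(\sigma^2)$, dominated convergence gives
$$\mathbb E\big(\mathbb E[\chi\mid\alpha,a]^2\big)\le(\kappa+o(1))\sqrt D. \tag{13}$$

By (12), the update changes $D$ to
$$D'=D+\frac Dn\big[(\chi\cos s-F)^2-\chi^2\big],\qquad F=\sqrt n\cot\theta\sin s .$$
(For $D=0$ we use only $D'\ge0$.) We may assume $\cos s\ge0$, since adding $\pi$ to $s$ does not affect $D'$. We may also assume $|\chi|\le\log n$, since the contrary event has probability smaller than any power of $1/n$.

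If $D>2\theta_*^2$, then $D'>\theta_*^2$. Otherwise, let $\tilde F=F$ when $|F|\le2\log n$, and $\tilde F=0$ when not. In the first case $1-\cos s=O(\sigma^2\log^2n/n)$, and in the second the bracket is nonnegative. In both cases,
$$D'-D\ge\frac Dn\big[\tilde F^2-2\tilde F\chi-o(\sigma)\big].$$
By (13), the right side has mean at least $-\kappa D^{3/2}/n-o(\tau\sigma^2)$. Its mean square is $o(\tau\sigma^4)$.

We use the convex decreasing potential $V(D)=(\theta_*^2-D)_+^2$, which satisfies $V(D+\Delta)\le V(D)+V'(D)\Delta+\Delta^2$. Let the adversary change $D'$ to $D''$. If $D'>2\theta_*^2$, then $V(D'')=0$. Otherwise $D''-D'$ has mean $(1+o(1))\tau\sigma^2$ and mean square $o(\tau\sigma^4)$. In either case,
$$\mathbb E[V(D'')\mid D']\le V(D'+\tau\sigma^2)+o(\tau\sigma^4).$$
Combining the two moves,
$$\mathbb EV(D'')-V(D)\le-\frac{2\kappa}n(\theta_*^2-D)_+\big(\theta_*^3-D^{3/2}\big)+o(\sigma^5/n).$$
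Since $V$ is bounded, for each $\eta>0$ the expected long-run fraction of iterations with $\sin\theta<(1-\eta)\theta_*$ is $o(1)$. Hence $\mu\ge(1-o(1))\theta_*/\pi$.

#### 4.2.2 Upper bound

We use a truncation of the rule of Kinouchi and Caticha. Let $\lambda=\varphi/\Phi$ on $[-M,M]$, and $\lambda=0$ elsewhere. Take
$$s=\arcsin(F/\sqrt n),\qquad\text{where now } F=a\theta_*\lambda(a\alpha/\theta_*).$$
Then $|F|=O(\sigma)$ and $\mathbb EF^2=O(\sigma^3)$. Also $\mathbb EF\chi\ge0$, because $F$ is nondecreasing in $\chi$.

Let $Q=2-2\cos\theta$. By (12), its change $\Delta Q$ over a full iteration satisfies
$$n\,\mathbb E\Delta Q=(\sigma^3+\mathbb EF^2)\cos\theta-2\sin\theta\;\mathbb EF\chi+o(\sigma^3), \tag{14}$$
and $\mathbb E(\Delta Q)^2=O(\sigma^3(Q+\sigma^2)/n^2)$.

Fix $\eta>0$. We claim that for large $M$, (14) is at most $-c\sigma^3$ whenever $\theta\ge(1+\eta)\theta_*$, with $c>0$ independent of $n$ and $\gamma$.

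For $\theta=\rho\theta_*$ with $\rho\ge1$ bounded, (14) divided by $\sigma^3$ converges uniformly to
$$1+\frac{2\varphi(0)}\kappa\int_{-M}^M\big[\lambda(u)^2\Phi(u/\rho)-2\rho\lambda(u)\varphi(u/\rho)\big]\,du .$$
This vanishes for $\rho=1$ and $M=\infty$. The derivative of the integrand in $\rho$ is
$$-\lambda(u)\varphi(u/\rho)\Big[2+\frac{2u^2+u\lambda(u)}{\rho^2}\Big],$$
which is negative by the Mills bound $u\lambda(u)\ge-1-u^2$. This proves the claim for bounded $\rho$ once $M$ is large.

For $M\theta_*\le\theta\le2\pi/3$, we have $|\alpha\cot\theta|\le1$ wherever $F\ne0$, so $\mathbb EF\chi$ is at least a constant times $\sigma^2$. The second term of (14) then dominates when $\theta/\theta_*$ is large. For $\theta\ge2\pi/3$, the claim follows from $\cos\theta\le-1/2$.

Let $Q_*$ be the value of $Q$ at $(1+\eta)\theta_*$. The bounded potential $(Q-Q_*)_+^2$ has expected increment at most
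$$-2c\sigma^3(Q-Q_*)_+/n+O\big(\sigma^3(Q+\sigma^2)/n^2\big).$$
So the long-run mean of $(Q-Q_*)_+$ is $O(\sigma^2/n)$, and $\mu\le(1+\eta+o(1))\theta_*/\pi$. Since $(\theta_*/\pi)^3=An\gamma^2$, we conclude:

**Theorem 4.** *If $n\to\infty$, $n\gamma^2\to0$ and $\gamma\ge1/n$, the best mistake rate of an incremental tracker against the benign adversary is $(1+o(1))(An\gamma^2)^{1/3}$. Its ratio to the best rate of any tracker tends to $(32/27)^{1/3}$.*

## 5 CONCLUSIONS

For half-spaces in high dimension, the best number of mistakes is a fixed multiple of the entropy of the labels, and that entropy can be computed from the Gram matrix of the concept's path. This gives the exact rates against oblivious and benign adversaries. Unlimited memory halves the error for a fixed concept, but under random drift the best incremental tracker makes only about 6% more mistakes than the best tracker of all. An adversary that reacts to the examples is strictly stronger than one that commits to a sequence.

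MIX is randomized and is not efficient, and we have not shown that its constants can be reached in polynomial time. Theorem 2 is only a lower bound. The exact constant for adaptive adversaries remains open, as do the constants in fixed dimension, including the plane.

### References

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 174.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. In *Proceedings of COLT*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12.

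Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51.

Hanneke, S., Kanade, V., and Yang, L. (2015). Learning with a drifting target concept. In *Proceedings of ALT*. arXiv:1505.05215.

Haussler, D., Kearns, M., and Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14.

Helmbold, D. P. and Long, P. M. (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14.

Kinouchi, O. and Caticha, N. (1993). Lower bounds on generalization errors for drifting rules. *Journal of Physics A*, 26.

Kuh, A., Petsche, T., and Rivest, R. L. (1992). Incrementally learning time-varying half-planes. In *Advances in Neural Information Processing Systems 4*.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.

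Long, P. M. (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37.

Ma, M., Cao, G., Diakonikolas, J., and Diakonikolas, I. (2026). Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149.

Opper, M. and Haussler, D. (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, 66.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 12.

Vicente, R., Kinouchi, O., and Caticha, N. (1998). Statistical mechanics of online learning of drifting concepts: a variational approach. *Machine Learning*, 32. arXiv:cond-mat/9801297.
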